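# The Price of Aggregate Attack Feedback in Stackelberg Security Games with Unknown Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated Stackelberg security games with $N$ targets, where up to $C$ followers each attack up to $F$ targets per round and the defender has no list of follower types. An oblivious adversary chooses the followers, and each follower's sensitivities to coverage have bounded ratios. The defender may leave resources idle, and competes with the best strategy that gives every target a fixed minimum coverage. Under *order-$s$ feedback*, she learns how many followers attacked all targets of each set of size at most $s$. The case $s=1$ is the usual aggregate attack count.

We find a sharp threshold at $s=F$. If $s\ge F$ or $C=1$, regret $\widetilde O(CT^{4/5})$ is achievable for every fixed $N$. If $s<F$ and $d=(N-1)/s$, the minimax regret lies between $\Omega(CT^{1-1/(d+2)})$ and $\widetilde O(CT^{1-1/(\lceil d\rceil+4)})$. The lower bound requires $C$ to be at least a constant times $T^{1/(d+2)}$. In that range, aggregate counts with $F\ge2$ have minimax regret exactly $\Theta(CT^{N/(N+1)})$.

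## 1 Introduction

In a Stackelberg security game, a defender commits to a coverage vector and attackers best respond. Balcan et al. (2015) studied the repeated game against an adversarial sequence of attackers, one per round, each striking one target. Chen et al. (2026) added several simultaneous followers with varying attack intensities, observed only through the total number of attacks on each target. They obtained regret $O(\sqrt T)$, so these features leave the rate in $T$ unchanged.

That conclusion uses a known list of $K$ follower types, and the bound grows polynomially in $K$. A defender facing evolving attackers rarely has such a list. Without it, she must infer the structure of the population from what she observes, and it matters what aggregation conceals.

We show that aggregation can conceal almost everything. With single-target followers, or with a single follower of any intensity, the regret exponent is at most $4/5$ for every $N$. With many followers who may strike two targets, aggregate counts give no better rate than observing only the payoff. Joint attack statistics help gradually, and remove the dependence of the exponent on $N$ only when their order reaches $F$.

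| Results | Types | Feedback | Regret |
|---|---|---|---|
| Balcan et al. (2015) | known list | attacked target, $C=F=1$ | $\mathrm{poly}(K,N)\,T^{2/3}$ |
| Chen et al. (2026) | known list | order 1 | $\mathrm{poly}(K,N,F)\,C\sqrt T$ |
| Theorem 1 | unknown | order $s\ge F$, or $C=1$ | $\widetilde O(CT^{4/5})$ |
| Theorem 1 | unknown | order $s<F$ | $\widetilde O(CT^{1-1/(\lceil d\rceil+4)})$ |
| Theorem 2 | unknown | order $s<F$ | $\Omega(CT^{1-1/(d+2)})$ |
| Corollary 1 | unknown | order 1, $F\ge2$ | $\Theta(CT^{N/(N+1)})$ |

*Table 1: Regret against adversarial sequences, with $d=(N-1)/s$. Our rows use the assumptions of Section 2. The last two require $C\ge c_1T^{1/(d+2)}$.*

**Our Contributions.**

***The minimax rate for aggregate counts.*** For $F\ge2$ and sufficiently many followers, the minimax regret is $\Theta(CT^{N/(N+1)})$, with no logarithmic gap. The reason is an exchange identity: a mixture of intensities can cancel a follower's contribution to the counts.

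***A threshold in the order of the feedback.*** The identity extends to every $s<F$. Consider the horizon needed for average regret $\varepsilon$ per follower, in the worst case over $C$. It is $\varepsilon^{-(N-1)/s-\Theta(1)}$ for $s<F$, and $\widetilde O(\varepsilon^{-5})$ for $s\ge F$.

***An adversarial algorithm without a type list.*** Our algorithm locates the regions where followers change their attacks, using the number of followers who attack an odd number of targets in a set. It allows new types in every round.

### 1.1 Related Works

**Online learning in Stackelberg games.** Balcan et al. (2015) show that regret can be linear when the number of types is unbounded. Proposition 1 adapts their idea to justify our two restrictions. Bollini et al. (2026) study unknown i.i.d. types in general Stackelberg games. They give an impossibility result for action feedback and $\widetilde O(\sqrt T)$ regret when types are revealed. Haghtalab et al. (2022) learn a single unknown attacker. Like us, they assume bounded slopes and a downward-closed strategy space.

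**Learning multivariate distribution functions.** Castiglioni et al. (2026) learn a multivariate CDF on a grid from $\widetilde O(\varepsilon^{-3})$ i.i.d. one-bit queries, by refining boxes of large mass. Similar refinement appears in streaming (Shrivastava et al., 2004). We build on this idea. In our setting the box coefficients are signed, the sequence is adversarial, and the budget makes some boxes impossible to query.

**Learning aggregate demand.** The closest predecessor of our separation is Goldberg et al. (2020), who study exact identification of demand from noiseless queries. They show that lists of positive bids are easy to learn, while negative bids allow an "island gadget" that forces exponentially many queries. Our local perturbation is a version of their gadget. We show that actual followers of intensity at most $s+1$ can implement it without changing any order-$s$ statistic elsewhere. We hide it in an equal-revenue population, following the approach of Kleinberg and Leighton (2003). Lemma 1 adapts Nisan's discounting argument from item pricing (see Balcan et al., 2008).

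## 2 RSSGs with Unknown Followers

**The game.** There are $N\ge2$ targets. The defender plays $w$ in
$$\mathcal W_\le=\Big\{w\in\mathbb R_{\ge0}^N:\sum_jw_j\le1\Big\}.$$
An attack on target $j$ gives her $u_j(w_j)=\lambda_j^r(1-w_j)+\rho_j^rw_j$, where $\lambda_j^r\in[-1,0]$ and $\rho_j^r\in[0,1]$ are known.

A follower $\alpha$ has an intensity $l\le F\le N$ and utilities $v_j(w_j)=\lambda_j-\beta_jw_j$, where $\lambda_j\in[0,1]$ and $\lambda_j-\beta_j\in[-1,0]$. Target $i$ *outranks* $j$ if
$$(v_i(w_i),u_i(w_i),-i)>(v_j(w_j),u_j(w_j),-j)$$
lexicographically. The follower attacks the set $S_\alpha(w)$ of its $l$ highest-ranked targets. This is the optimistic best response of Chen et al. (2026), and it is defined for every $w\in[0,1]^N$.

We assume that every follower is **$\kappa$-regular**: $0<\beta_i\le\kappa\beta_j$ for all $i,j$, where $\kappa\ge1$ is known.

Before play, an adversary fixes multisets $P_1,\dots,P_T$ of at most $C$ followers each. The payoff in round $t$ is
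$$r_t(w)=\sum_{\alpha\in P_t}\sum_{j\in S_\alpha(w)}u_j(w_j).$$

**Definition 1 (Order-$s$ feedback).** After playing $w$ in round $t$, the defender observes
$$\nu_{t,J}(w)=\#\{\alpha\in P_t:J\subseteq S_\alpha(w)\}\qquad\text{for all }1\le|J|\le s.$$

Order 1 is the aggregate feedback of Chen et al. (2026), and it determines the payoff. Order $F$ determines the multiset of attacked sets. It does not reveal identities or utilities.

**Regret.** Fix $0<\theta\le1/(2N)$, and let $\mathcal W_\theta=\{w:\sum_jw_j=1,\ \min_jw_j\ge\theta\}$. Define
$$R(T)=\sup_{w\in\mathcal W_\theta}\sum_{t=1}^Tr_t(w)-\sum_{t=1}^Tr_t(w(t)).$$
Let $R_s^*(T)$ be the minimax value of $\mathbb E[R(T)]$, in the worst case over the defender's utilities. Hidden constants depend on $N,\kappa,\theta$, but never on $C$ or $T$. The notation $\widetilde O$ also hides a power of $\log T$ that depends on $N$.

Neither regularity nor the coverage floor can be removed.

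**Proposition 1.** Let $N=3$ and $C=F=1$, and reveal the follower after every round. Every algorithm has $\mathbb E[R(T)]\ge T/10$ on some instance in each of these cases:

- (a) $\theta=0$ and $\kappa=1$;
- (b) $\theta\le1/6$ and $\kappa$ is unrestricted.

The proof is in Appendix D.

## 3 Learning without a List of Types

Proofs for this section are in Appendices A and B.

### 3.1 Finite candidate strategies

Let $V_M=\{w\in\mathcal W_{\theta/2}:Mw\in\mathbb Z^N\}$ and $\Lambda=N\kappa^N$.

**Lemma 1 (Strategy reduction).** Let $M\ge2\Lambda/\theta$. For every $w\in\mathcal W_\theta$ there is $w'\in V_M$ such that $r_t(w')\ge r_t(w)-2CF\Lambda/M$ for all $t$.

**Proposition 2.** An algorithm that observes only its own payoff achieves $\mathbb E[R(T)]=O(CT^{N/(N+1)})$.

### 3.2 Mixed differences and the parity identity

For the rest of this section, $M=2^L$, and an integer vector $x$ stands for the coverage $x/M$.

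A *box* $B$ with directions $A\subsetneq[N]$ assigns to each $i\in A$ a side $(a_i,b_i]$ with integer endpoints in $[0,M]$. It assigns a fixed integer in $[0,M]$ to every other coordinate. For $Y\subseteq A$, the corner $x^Y$ uses $a_i$ on $Y$ and $b_i$ on $A\setminus Y$. Put
$$\Delta_Bf=\sum_{Y\subseteq A}(-1)^{|Y|}f(x^Y).$$
This quantity is additive when a side is split.

Fix a follower and a target $j\notin A$. Say that $A$ *crosses* $j$ in $B$ if every $i\in A$ outranks $j$ at coverage $a_i$ but not at coverage $b_i$. The *residual intensity* of $j$ is $l_j=l-\#\{i\notin A:i\text{ outranks }j\}$.

**Lemma 2 (Parity identity).** Let $A\ne\emptyset$. If $A$ crosses $j$ in $B$ and $1\le l_j\le|A|$, then
$$\Delta_B\mathbf 1[j\in S]=(-1)^{l_j-1}\binom{|A|-1}{l_j-1}.\tag{1}$$
Otherwise $\Delta_B\mathbf 1[j\in S]=0$. Moreover,
$$-\Delta_B\mathbf 1\big[|S\cap A|\text{ is odd}\big]=\sum_{j\notin A}\big|\Delta_B\mathbf 1[j\in S]\big|.\tag{2}$$

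By (1), followers of different intensities can cancel in the counts. By (2), they cannot cancel in
$$\omega_{t,A}=\#\{\alpha\in P_t:|S_\alpha\cap A|\text{ is odd}\}=\sum_{\emptyset\ne J\subseteq A}(-2)^{|J|-1}\nu_{t,J}.$$
The defender observes $\omega_{t,A}$ when $|A|\le s$. She observes it for every $A$ when $s\ge F$ or $C=1$. Accordingly, set
$$G=\begin{cases}1&\text{if }s\ge F\text{ or }C=1,\\ \lceil (N-1)/s\rceil&\text{otherwise,}\end{cases}\qquad\varepsilon=T^{-1/(G+4)}.$$
Let $M$ be the least power of two that is at least $1/\varepsilon$. We may assume that $T$ exceeds a constant.

### 3.3 Payoff coordinates and the algorithm

**Leaves.** Let $x_0=\lfloor\theta M/4\rfloor$, so that $x_i\ge2x_0$ for every $x\in V_M$. A *node* is a box together with a level $k$ and a reference target $j\notin A$. All its coordinates outside $A\cup\{j\}$ equal $x_0$.

For $x\in V_M$, partition each $(x_0,x_i]$ into its maximal dyadic intervals, of which there are at most $2L$. Let $\mathcal D(x)$ consist of all level-0 nodes, over all $j$ and $A$, whose $j$th coordinate is $x_j$ and whose sides come from these partitions. These nodes are the *leaves*, and $|\mathcal D(x)|\le D:=N(2L+1)^{N-1}$.

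For a node $B$ with reference $j$, let $u(B)$ be $u_j$ evaluated at its $j$th coordinate. Define
$$c_t(B)=\frac1C\Delta_B\nu_{t,\{j\}},\qquad n_t(B)=\frac1C\sum_{\alpha\in P_t}\big|\Delta_B\mathbf 1[j\in S_\alpha]\big|.$$
Then $|c_t(B)|\le n_t(B)$. Telescoping in each coordinate other than $j$ gives
$$\frac{r_t(x)}C=\sum_{B\in\mathcal D(x)}u(B)\,c_t(B).\tag{3}$$

**Parents.** Fix an integer $\bar\kappa>\kappa$, and let $k_*$ be the largest integer with $4N\bar\kappa^22^{k_*}\le x_0$. Thus $2^{k_*}=\Theta(M)$. For a node at level $k<k_*$, put $h=2^{k+1}$. Its parent has level $k+1$ and is obtained as follows.

1. Round every $a_i$ down and every $b_i$ up to a multiple of $h$.
2. If $A=[N]\setminus\{j\}$, call the node *full*. In this case, also subtract $\bar\kappa^2h$ from every $a_i$, subtract $h$ from every $b_i$, and subtract $\bar\kappa h$ from coordinate $j$.

The second step keeps the parent within the budget. The leaves and their ancestors form a forest, with roots at level $k_*$.

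**Lemma 3 (Forest).** There are $O(M)$ roots and $M^{O(1)}$ nodes, and each node has at most $4^N$ children. Every corner of every node lies in $\mathcal W_\le$. In every round, $n_t(B)\le n_t(\mathrm{parent}(B))$ and
$$\sum_Bn_t(B)\le Z,$$
for a known $Z=\widetilde O(M)$.

**Tests.** The mass $n_t(B)$ need not be observable, so we bound it by $G$ observable quantities. For each nonempty $A\subsetneq[N]$, fix nonempty sets $A_1,\dots,A_G$ with union $A$ for which every $\omega_{t,A_g}$ is observable. Repetitions are allowed.

Let $\bar b_i$ be $b_i$ rounded up to a multiple of $2^{k_*}$. For $U\subseteq A\setminus A_g$, let $B^{g,U}$ be the box with directions $A_g$ that

- agrees with $B$ on $A_g$ and outside $A$,
- has coordinate $0$ on $U$, and
- has coordinate $\bar b_i$ at each remaining $i\in A$.

Call $U$ *admissible* if $U\ne\emptyset$ or $A_g=A$. Define
$$\psi_t^g(B)=-\frac1C\sum_{U\text{ admissible}}\Delta_{B^{g,U}}\,\omega_{t,A_g},\qquad m_t^g(B)=c_t(B)+2^N\psi_t^g(B).$$
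If $A=\emptyset$, set $\psi_t^g(B)=0$. Call $B$ *heavy* if $\sum_tm_t^g(B)\ge\varepsilon T/2$ for every $g$.

**Lemma 4 (Tests).** For admissible $U$, every corner of $B^{g,U}$ lies in $\mathcal W_\le$. We have $n_t(B)\le m_t^g(B)$ for all $t,g,B$. The number of heavy nodes is at most a known $\Phi=\widetilde O(M\varepsilon^{-G})$.

The quantities $c_t(B)$ and $m_t^g(B)$ are known linear combinations of the feedback at $O(1)$ feasible corners. To *probe* $B$, the defender plays one of these corners uniformly at random.

If she probes $B$ with probability $p$, importance weighting gives unbiased estimates $\hat c_t(B)$ and $\hat m_t^g(B)$. They vanish unless $B$ is probed, and their absolute values are at most $\Gamma/p$ for a constant $\Gamma\ge1$. We take $\Gamma$ large enough to bound $m_t^g(B)$ as well.

**Algorithm 1: Exponential weights with parity tests**

Set $p=(\log T)^2/(\varepsilon^2T)$ and $\eta=\varepsilon p$. Let $q_1$ be uniform on $V_M$. Each node starts unmarked, with $G$ counters equal to zero. For $t=1,\dots,T$:

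1. A node is *watched* if it is a root or its parent is marked. It is *open* if it is watched and unmarked.
2. A leaf $B$ is *popular* if $q_t(B):=\sum_{x:B\in\mathcal D(x)}q_t(x)\ge\varepsilon/Z$. A node is *active* if it is watched or popular.
3. Probe each active node with probability $p$, these events being mutually exclusive. With the remaining probability, play $x\sim q_t$.
4. Set $\hat r_t(x)=\sum_{B\in\mathcal D(x)}u(B)\hat c_t(B)$ and $q_{t+1}(x)\propto q_t(x)e^{\eta\hat r_t(x)}$.
5. If an open node $B$ was probed, add $\hat m_t^g(B)$ to its $g$th counter for every $g$. Mark it if all its counters are at least $\varepsilon T$ and fewer than $\Phi$ nodes are marked.

Watched nodes control the approximation error at the best fixed strategy. Popular leaves control the error at the learner's own changing strategies.

### 3.4 Regret guarantee

**Theorem 1.** In the model of Section 2, Algorithm 1 satisfies
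$$\mathbb E[R(T)]=\widetilde O\big(CT^{1-1/(G+4)}\big).$$
In particular, $\mathbb E[R(T)]=\widetilde O(CT^{4/5})$ if $s\ge F$ or $C=1$.

## 4 Lower Bound for Feedback of Order $s<F$

For $1\le l<|A|$ and $l\le s+1$, let $[A,l]$ denote a follower who attacks the top $l$ targets of $A$ under a common ranking of $[N]$. Call it *small* if $|A|\le s+1$. Two integer combinations of such followers are *equivalent*, written $\equiv$, if they produce the same order-$s$ feedback under every ranking.

**Lemma 5 (Exchange).** Every integer combination of followers $[A,l]$ is equivalent to one in which only small followers have negative coefficients.

For $s=1$, the underlying identity is
$$[A,2]+(|A|-2)[A,1]\equiv\sum_{i\in A}[A\setminus\{i\},1].$$

The lemma lets an adversary subtract a follower who is not present, provided that enough small followers are. A stock of $O(M^s)$ small followers then supports a local perturbation at any of $M^{N-1}$ locations.

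**Theorem 2.** Let $1\le s<F\le N$ and $d=(N-1)/s$. There are constants $c_0,c_1,T_0>0$, depending only on $N$, such that
$$R_s^*(T)\ge c_0\,CT^{1-1/(d+2)}$$
whenever $T\ge T_0$ and $C\ge c_1T^{1/(d+2)}$. This holds even for $\kappa=1$ and intensities at most $s+1$.

Both proofs are in Appendix C. Combining Theorem 2 with Proposition 2 and Theorem 1 gives the following.

**Corollary 1.** In the model of Section 2:

- (a) If $F\ge2$, $T\ge T_0$ and $C\ge c_1T^{1/(N+1)}$, then $R_1^*(T)=\Theta(CT^{N/(N+1)})$.
- (b) For fixed $F$ and $s$, the exponent of $T$ in $\sup_CR_s^*(T)/C$ stays bounded away from $1$ as $N\to\infty$ if and only if $s\ge F$.

For example, take $F=2$. With aggregate counts, average regret $\varepsilon$ per follower requires $\Theta(\varepsilon^{-(N+1)})$ rounds in the worst case over $C$. If the defender also learns how often each pair of targets is attacked together, $\widetilde O(\varepsilon^{-5})$ rounds suffice.

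## 5 Conclusion

Without a type list, simultaneous followers and multi-target attacks are each compatible with a regret exponent of at most $4/5$. Together, under aggregate feedback and with sufficiently many followers, they force the exponent $N/(N+1)$.

Our lower bound needs $C$ to grow with $T$, so it does not settle the exponent for fixed $C\ge2$ as $T\to\infty$. We also do not know whether $4/5$ is optimal, or the exact exponent for $2\le s<F$. The constants in our bounds grow at least exponentially with $N$, and Algorithm 1 is polynomial in $T$ only for fixed $N$.

## Appendix A: Proofs for the finite reduction

**Proof of Lemma 1.** Relabel the targets so that $u_1(w_1)\ge\dots\ge u_N(w_N)$. Put $\delta_N=0$. For $j=N-1,\dots,1$, choose
$$\delta_j\in(\kappa\delta_{j+1},\ \kappa\delta_{j+1}+1/M]$$
so that $w'_j=w_j-\delta_j$ is a multiple of $1/M$. Give the removed coverage to target $N$. Since $\delta_j\le\Lambda/M\le\theta/2$, we have $w'\in V_M$.

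For any follower and any $i<j$, moving from $w$ to $w'$ strictly increases $v_i-v_j$. If $j<N$, this follows from $\beta_i\delta_i>\beta_i\kappa\delta_j\ge\beta_j\delta_j$. If $j=N$, then $v_i$ rises and $v_j$ falls.

Thus a target can overtake only targets of larger index. Every target that enters the attacked set is therefore at least as good for the defender, measured at $w$, as every target that leaves it. Finally, each $u_j$ is nondecreasing with slope at most $2$. Evaluating at $w'$ instead of $w$ loses at most $2\Lambda/M$ per attack. ∎

**Proof of Proposition 2.** Audibert and Bubeck (2009) achieve expected regret $O(\sqrt{nT})$ with $n$ arms against oblivious rewards in $[0,1]$. Apply their algorithm to $V_M$ with $M=\lceil\max\{T^{1/(N+1)},2\Lambda/\theta\}\rceil$. Since $|V_M|\le(M+1)^{N-1}$ and $|r_t|\le CF$, Lemma 1 gives
$$\mathbb E[R(T)]=O\big(CT/M+C\sqrt{M^{N-1}T}\big)=O(CT^{N/(N+1)}).\qquad∎$$

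## Appendix B: Proofs for Algorithm 1

### B.1 The parity identity

**Proof of Lemma 2.** Target $j$ is attacked exactly when fewer than $l_j$ targets of $A$ outrank it. Raising $x_i$ only lowers the rank of $i$. If some $i\in A$ does not cross $j$, the indicator is the same at both ends of side $i$, so its mixed difference vanishes. If $A$ crosses $j$, the mixed difference equals
$$\sum_{Y\subseteq A}(-1)^{|Y|}\mathbf 1[|Y|\le l_j-1].$$
This is (1) when $1\le l_j\le|A|$, and zero otherwise.

List the targets outside $A$ in rank order as $j_1,j_2,\dots$. This order is the same at all corners, and $l_{j_m}=l-m+1$. The set $S\setminus A$ is an initial segment of the list, so
$$(-1)^{|S\cap A|}=(-1)^l\Big(1+2\sum_m(-1)^m\mathbf 1[j_m\in S]\Big).$$
The left side equals $1-2\cdot\mathbf 1[|S\cap A|\text{ is odd}]$. Apply $\Delta_B$, which annihilates constants. By (1), $(-1)^{l+m}\Delta_B\mathbf 1[j_m\in S]\ge0$ for every $m$. This proves (2). ∎

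### B.2 The forest

**Proof of Lemma 3.**

**Step 1: Feasibility.** Let $B$ be a leaf in $\mathcal D(x)$ or an ancestor of such a leaf. Along the path from the leaf, each lower endpoint decreases by at most
$$\sum_{k=1}^{k_*}(\bar\kappa^2+1)2^k\le x_0.$$
Coordinate $j$ also decreases by at most $x_0$. Hence all coordinates stay nonnegative.

In a full node, upper endpoints only decrease, so every corner is at most $x$ coordinatewise. In every node,
$$b_i\le\bar b_i<x_i+2^{k_*}\quad\text{and}\quad\bar b_i\le M.\tag{4}$$
A node that is not full has a coordinate equal to $x_0$. This saves at least $x_0\ge N2^{k_*}$ relative to $x$, which pays for the increases in (4).

**Step 2: Counting.** At level $k$, all endpoints are multiples of $2^k$. Each endpoint of a parent therefore has at most two preimages, and the child's $j$th coordinate is determined. This gives at most $4^N$ children. A root has $O(1)$ choices of sides and $M+1$ choices of its $j$th coordinate. The total number of nodes is clearly polynomial in $M$.

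**Step 3: Monotonicity.** If $B$ is not full, its parent has larger sides and the same fixed coordinates. Crossings and residual intensities are preserved, so (1) gives $n_t(B)\le n_t(\mathrm{parent}(B))$. For $A=\emptyset$, the two boxes coincide.

If $B$ is full, then $l_j=l$ in both nodes. Passing to the parent raises $v_j$ by $\beta_j\bar\kappa h/M$. At the lower end of side $i$, it raises $v_i$ by at least $\beta_i\bar\kappa^2h/M$, which is strictly more. At the upper end, it raises $v_i$ by at most $\beta_ih/M$, which is strictly less. Crossings are again preserved.

**Step 4: Bounded overlap.** We claim that, at each level $k$,
$$\text{every unit interval lies in }O(L)\text{ of the intervals that occur as sides.}\tag{5}$$
A side is the image of a dyadic interval of length $2^e$ under one of two fixed maps, according to whether the node is full. Each map moves endpoints by $O(2^k)$.

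For each $e\ge k$, only $O(1)$ dyadic intervals have an image containing the given unit interval. For $e<k$, the image has length $O(2^k)$ and its endpoints are multiples of $2^k$, which leaves $O(1)$ possibilities in total. This proves (5).

Now fix $j$, its coordinate, and $A$. For each follower, the sign in (1) does not depend on the sides. Hence $n_t$ is nonnegative and additive in the sides, with total at most $2^N$ on $(0,M]^A$. By (5), its sum over the nodes of one level is $O(L^{N-1})$. Summing over the remaining choices and the levels gives $Z=O(ML^N)$. ∎

### B.3 The tests

**Proof of Lemma 4.**

**Step 1: Feasibility.** If $A_g=A$, then $B^{g,\emptyset}=B$. Otherwise an admissible $U$ is nonempty, so some coordinate is zero. The saving again pays for the increases in (4).

**Step 2: Domination.** Consider one follower, and let $\gamma=\Delta_B\mathbf 1[j\in S]$. By (2), its contribution to $C\psi_t^g(B)$ is a nonnegative integer. If $\gamma\ge0$, its contribution to $Cm_t^g(B)$ is therefore at least $|\gamma|$.

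If $\gamma<0$, then $A$ crosses $j$ and $2\le l_j\le|A|$. Choose $U\subseteq A\setminus A_g$ with
$$|U|=\min\{l_j-1,\ |A\setminus A_g|\}.$$
This set is admissible. In $B^{g,U}$, the targets of $U$ outrank $j$, and the other targets of $A\setminus A_g$ do not. The residual intensity of $j$ becomes $l_j-|U|\in[1,|A_g|]$, and $A_g$ still crosses $j$.

By Lemma 2, the follower contributes at least $1$ to $C\psi_t^g(B)$. Since $2|\gamma|\le2^N$, its contribution to $Cm_t^g(B)$ is at least $\gamma+2^N\ge|\gamma|$. Summing over followers proves $n_t(B)\le m_t^g(B)$.

**Step 3: Counting heavy nodes.** By Lemma 3, at most $4Z/\varepsilon$ nodes satisfy $\sum_tc_t(B)\ge\varepsilon T/4$. Every other heavy node satisfies
$$\sum_t\psi_t^g(B)\ge\varepsilon T/2^{N+2}\quad\text{for every }g.\tag{6}$$

Fix the level, $j$, its coordinate, $A$, and $(\bar b_i)_{i\in A}$. There are $O(LM)$ such choices. Once they are fixed, $\psi_t^g(B)$ depends only on the sides indexed by $A_g$. It is nonnegative and additive in those sides, with total $O(1)$ on $(0,M]^{A_g}$.

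By (5), only $\widetilde O(1/\varepsilon)$ choices of these sides satisfy (6) for a given $g$. The sets $A_g$ cover $A$, so these choices determine the node. The total is $\widetilde O(M\varepsilon^{-G})$. ∎

### B.4 The regret bound

**Proof of Theorem 1.**

**Step 1: Cost of probing.** Since $\sum_Bq_t(B)\le D$, at most $DZ/\varepsilon$ leaves are popular. The number of active nodes is therefore always at most
$$H=O(M)+4^N\Phi+DZ/\varepsilon=\widetilde O(\varepsilon^{-(G+1)}).$$
As $T=\varepsilon^{-(G+4)}$, we have $pH=\widetilde O(\varepsilon)$. This is below $1$ for large $T$, so the algorithm is well defined. Relative to always sampling from $q_t$, probing costs at most $2CFpHT=\widetilde O(C\varepsilon T)$ in expectation.

**Step 2: Accuracy of the counters.** Freedman's inequality (1975) concerns a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$. It states that the martingale ever reaches absolute value $a$ with probability at most $2\exp(-a^2/(2\sigma^2+2ab/3))$.

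Apply it to the increments $\mathbf 1[B\text{ open at }t]\,(\hat m_t^g(B)-m_t^g(B))$, with $b=2\Gamma/p$, $\sigma^2=T\Gamma^2/p$ and $a=\varepsilon T/2$. The failure probability is at most $2\exp(-(\log T)^2/(16\Gamma^2))$.

By a union bound, for large $T$ the following event $\mathcal E$ has probability at least $1-1/T$: at all times, every counter is within $\varepsilon T/2$ of the sum of $m_t^g(B)$ over the rounds so far in which $B$ was open.

On $\mathcal E$, a node whose counters are all at least $\varepsilon T$ is heavy, because $m_t^g\ge0$. By Lemma 4, the cap $\Phi$ never prevents a mark. At the start of the last round in which $B$ is open, one of its counters is therefore below $\varepsilon T$. Using $n_t\le m_t^g$ for that counter gives
$$\sum_{t:\,B\text{ open}}n_t(B)\le\tfrac32\varepsilon T+\Gamma.\tag{7}$$

**Step 3: Error from inactive leaves.** Let $\tilde r_t(x)$ be the sum in (3) restricted to active leaves. It is the conditional expectation of $\hat r_t(x)$. Inactive leaves are not popular, so Lemma 3 gives
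$$\sum_xq_t(x)\Big|\frac{r_t(x)}C-\tilde r_t(x)\Big|\le\sum_{B\text{ inactive leaf}}q_t(B)\,n_t(B)\le\varepsilon.\tag{8}$$

Let $x^*$ maximize $\sum_tr_t$ over $V_M$. If a leaf $B\in\mathcal D(x^*)$ is inactive, its parent is unmarked. Its highest unmarked ancestor $B'$ is then open, and $n_t(B)\le n_t(B')$. Each leaf has $k_*\le L$ ancestors. By (7), and accounting for the failure of $\mathcal E$,
$$\mathbb E\sum_t\Big|\frac{r_t(x^*)}C-\tilde r_t(x^*)\Big|\le DL\big(\tfrac32\varepsilon T+\Gamma\big)+D\Gamma=\widetilde O(\varepsilon T).\tag{9}$$

**Step 4: Exponential weights.** At most one node is probed in each round. Hence $|\eta\hat r_t(x)|\le\varepsilon\Gamma\le1$, and the conditional second moment of $\hat r_t(x)$ is at most $D\Gamma^2/p$. The exponential-weights inequality (Chen et al., 2026, Appendix D.3) gives
$$\sum_t\big(\hat r_t(x^*)-\langle q_t,\hat r_t\rangle\big)\le\frac{\log|V_M|}\eta+\eta\sum_t\langle q_t,\hat r_t^{\,2}\rangle.$$
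Taking expectations yields
$$\mathbb E\sum_t\big(\tilde r_t(x^*)-\langle q_t,\tilde r_t\rangle\big)\le\frac{\log|V_M|}{\varepsilon p}+\varepsilon TD\Gamma^2=\widetilde O(\varepsilon T).$$
Add (8) over all rounds, add (9), and multiply by $C$. The probing cost and the loss from Lemma 1 are also $\widetilde O(C\varepsilon T)$. Thus $\mathbb E[R(T)]=\widetilde O(C\varepsilon T)$. ∎

## Appendix C: Proof of the lower bound

### C.1 The exchange identity

**Proof of Lemma 5.** Let $|A|=n\ge s+2$, and put $q=n-s-1\ge1$. Fix a ranking, and let $P$ consist of the top $s+1$ targets of $A$. For $1\le k\le s+1$, put $e=s+1-k$ and define
$$E_k=\sum_{X\subseteq A,\ |X|\le e}\binom{-q}{e-|X|}\,[A\setminus X,k].$$
Every term is a valid follower, since $|A\setminus X|\ge k+1$.

We claim that $E_k$ attacks each $k$-subset of $P$ with total coefficient $1$, and every other set with total coefficient $0$. Take a $k$-set $U\subseteq A$, and suppose that $h$ targets of $A\setminus U$ outrank its lowest member. Then $U\subseteq P$ exactly when $h\le e$.

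The follower $[A\setminus X,k]$ attacks $U$ exactly when $X$ avoids $U$ and contains those $h$ targets. The coefficient of $U$ is therefore zero if $h>e$. Otherwise, Vandermonde's identity gives
$$\sum_{i=h}^e\binom{n-k-h}{i-h}\binom{-q}{e-i}=\binom{e-h}{e-h}=1.$$
This proves the claim.

For $1\le|J|\le s$, we have $J\ne P$, so $\sum_{U\subseteq P}(-1)^{|U|}\mathbf 1[J\subseteq U]=0$. Consequently,
$$\sum_{k=1}^{s+1}(-1)^{s+1-k}E_k\equiv0.\tag{10}$$
The coefficients in (10) do not depend on the ranking. The coefficient of $[A,k]$ is $(-1)^e\binom{-q}e=\binom{q+e-1}e\ge1$, and all other terms involve proper subsets of $A$.

Given any integer combination, process the sets $A$ with $|A|\ge s+2$ in decreasing order of size. For each, add a multiple of (10) large enough to make the coefficients of all $[A,k]$ nonnegative. This does not affect sets already processed. ∎

### C.2 The regret lower bound

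**Proof of Theorem 2.** Constants in this proof depend only on $N$. Put
$$M=\big\lceil(4T)^{1/(N-1+2s)}\big\rceil,\qquad\delta=\frac1{12N^2M},\qquad u_j(x)=x-\frac jN.$$
These defender utilities lie in the permitted ranges. All followers below have $\beta_j=1$ for every $j$.

**Step 1: Followers.** For offsets $|y_j|\le1/(4N)$ and $l<|A|$, let $[y;A,l]$ have intensity $l$, with $\lambda_j=3/4+y_j$ on $A$ and $\lambda_j=0$ elsewhere.

At most one coordinate of $w\in\mathcal W_\le$ exceeds $1/2$. Hence at least $|A|-1$ targets of $A$ have positive utility, while no target outside $A$ does. This follower therefore attacks the top $l$ targets of $A$ under the scores
$$(y_j-w_j,\ u_j(w_j),\ -j).$$
Its behavior depends only on the differences of the offsets on $A$. We identify followers with the same behavior.

A *stubborn* follower for $j$ has intensity one, $\lambda_j=1$, and $\lambda_i=0$ for $i\ne j$. It always attacks $j$. Its only possible tie occurs at $w=\mathbf e_j$, where the defender strictly prefers $j$.

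**Step 2: A local perturbation.** Let $\mathcal Y$ consist of the vectors with
$$y_j\in\{0,3\delta,\dots,3(M-1)\delta\}\quad(j<N),\qquad y_N=-\sum_{j<N}y_j.$$
Then $|\mathcal Y|=M^{N-1}$. For $y\in\mathcal Y$ and $Y\subseteq[N]$, all coordinates and coordinate differences of $y+\delta\mathbf 1_Y$ have absolute value at most $1/(4N)$. Also $z_y=\mathbf 1/N+y\in\mathcal W_\theta$.

Consider the signed population
$$\mathcal I_y=\sum_{Y\subseteq[N]}(-1)^{|Y|}\,[y+\delta\mathbf 1_Y;[N],1].$$
Its followers have intensity one, so it contributes nothing to $\nu_J$ for $|J|\ge2$. Let $\ell_i$ and $\bar\ell_i$ be the scores of target $i$ with offsets $y_i$ and $y_i+\delta$. Splitting the sum according to whether $j\in Y$, its contribution to $\nu_{\{j\}}$ is
$$\prod_{i\ne j}\mathbf 1[\ell_i<\ell_j<\bar\ell_i]-\prod_{i\ne j}\mathbf 1[\ell_i<\bar\ell_j<\bar\ell_i].$$
Thus $\mathcal I_y$ has no effect outside
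$$\Omega_y=\{w:\max_i\ell_i<\min_i\bar\ell_i\}.$$
Inside $\Omega_y$, it adds one attack on the target with the highest score $\ell_i$ and removes one from the target with the lowest.

Every $w\in\Omega_y$ satisfies $|(w_i-w_j)-(y_i-y_j)|\le\delta$ for all $i,j$. Distinct vectors of $\mathcal Y$ differ by at least $3\delta$ in some coordinate difference, so the regions $\Omega_y$ are disjoint.

The point $z_y$ lies in $\Omega_y$. There the scores are ordered by the defender's utilities, which decrease with the index. The payoff gain at $z_y$ is therefore
$$g_y=\frac{N-1}N+y_1-y_N\ge\frac12.$$
At any other point of $\Omega_y$, the gain is at most $g_y+\delta$.

Apply Lemma 5 to each negative term of $\mathcal I_y$, using that term's ranking. This gives a signed population $\mathcal I'_y$ with the same order-$s$ feedback and payoff. Its intensities are at most $s+1$, and only small followers have negative coefficients. The absolute values of its coefficients sum to at most a constant $Q$.

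**Step 3: A base population with a flat optimum.** The base population has four parts. Fractional multiplicities are implemented by unbiased random rounding, independently in every round.

*Stock.* Include $Q$ copies of $[y;A,l]$ for every $2\le|A|\le s+1$, every $1\le l<|A|$, and every $y\in\delta\mathbb Z^A$ with $y_{\min A}=0$ and $|y_j|\le1/(4N)$. This part has size $O(M^s)$. It contains every follower that any $\mathcal I'_y$ needs to remove.

Summed over $l<|A|$, the number of attacks on $j\in A$ equals the number of targets of $A$ that $j$ outranks. The stock therefore has the same payoff as a population of *pair followers* $[y;\{i,j\},1]$. For $i<j$, write
$$p_{ij}(w)=u_i(w_i)-u_j(w_j),\qquad\tau_k=k\delta+\frac{j-i}N.$$
Here $k$ ranges over the integers with $|k\delta|\le1/(2N)$, so $\tau_k\in[1/(2N),1]$. A pair follower with $y_i-y_j=k\delta$ attacks $i$ exactly when $p_{ij}(w)\le\tau_k$. In this representation of the stock, each triple $(i,j,k)$ has multiplicity at most $Q'M^{s-1}$, for a constant $Q'$.

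*Equal revenue.* Put $E=Q'M^{s-1}/\delta$. For each pair, add pair followers so that the total expected multiplicity with threshold at least $\tau_k$, including the stock, is $E/\tau_k$ for every $k$. This is possible because
$$E/\tau_k-E/\tau_{k+1}\ge E\delta=Q'M^{s-1},$$
and the largest threshold receives multiplicity at least $E$.

Let $n_{ij}\le2NE$ be the total multiplicity for the pair. Its expected payoff is at most $n_{ij}u_j(w_j)+E$, with equality whenever $p_{ij}(w)$ is one of the thresholds. Equality holds for all pairs at every $z_y$.

*Balancing.* Add $O(M^s)$ stubborn followers so that the total coefficient of $u_j(w_j)$ in these upper bounds is the same for every $j$.

*Noise.* Put $n=20M^s$. In each round, add $\xi_j$ stubborn followers for each $j$, independently, with
$$\Pr(\xi_j=k)=\frac2n\sin^2\frac{\pi k}n,\qquad k=0,\dots,n.$$

The sum $\sum_ju_j(w_j)$ is maximized whenever $\sum_jw_j=1$. The expected base payoff therefore attains its maximum $\varphi^*$ over $\mathcal W_\le$ at every $z_y$.

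Let environment $0$ draw the base population independently in each round. Let environment $y$ add $\mathcal I'_y$ to each draw. All resulting multiplicities are nonnegative, and every population has size at most $C_0=O(M^s)$.

**Step 4: The perturbation is hard to find.** Fix an algorithm. Let $T_y$ count its plays in $\Omega_y$, and put $m=M^{2s}$. Since $\sum_yT_y\le T$, Markov's inequality gives some $y$ with
$$\Pr\nolimits_0(T_y>m)\le\frac T{mM^{N-1}}\le\frac14.$$

The Hellinger affinity of two distributions is $\sum_k\sqrt{P(k)P'(k)}$. For $\xi_j$ and $\xi_j+1$, it equals
$$\frac2n\sum_{k=0}^{n-1}\sin\frac{\pi k}n\sin\frac{\pi(k+1)}n=\cos\frac\pi n.$$
Outside $\Omega_y$, the two environments give identically distributed feedback. Inside $\Omega_y$, they differ by unit shifts of two first-order counts. By data processing, the affinity of that round's feedback is at least $\cos^2(\pi/n)\ge1-\pi^2/n^2$.

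Consider a hybrid environment that applies the shifts only on the first $m$ visits to $\Omega_y$. It assigns the same probability to $\{T_y>m\}$ as environment $y$.

Condition on the algorithm's random seed. At most $m$ rounds along any history have different feedback distributions in the hybrid and in environment $0$. Backward induction over the rounds bounds the affinity of the two transcripts from below by
$$(1-\pi^2/n^2)^m\ge1-\pi^2/400.$$
Total variation distance is at most $\sqrt{1-\text{affinity}^2}$, which is below $1/4$. Hence $\Pr_y(T_y>m)\le1/2$. For $T\ge T_0$ we also have $m\le T/4$, so
$$\mathbb E_y[T_y]\le m+T/2\le3T/4.$$

**Step 5: Regret.** In environment $y$, the strategy $z_y$ earns $T(\varphi^*+g_y)$ in expectation. Each population is independent of that round's play, so the algorithm earns at most $T\varphi^*+(g_y+\delta)\mathbb E_y[T_y]$. Since $g_y\ge1/2$ and $\delta\le1/48$,
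$$\mathbb E_y[R(T)]\ge T\Big(\frac{g_y}4-\frac{3\delta}4\Big)\ge\frac T{10}.$$

If $C\ge C_0$, replace each follower by $\lfloor C/C_0\rfloor$ copies. This scales the payoffs and the feedback by a known factor, and gives regret at least $CT/(20C_0)$. Finally, $C_0=O(M^s)=O(T^{1/(d+2)})$. Averaging over the populations shows that some deterministic oblivious sequence attains the bound. ∎

## Appendix D: Necessity of the two restrictions

**Proof of Proposition 1.** Start with the interval $[0.49,0.51]$. In each round, let $h'<h$ be the two points that divide the current interval into thirds, and toss a fair coin. On heads, send follower A and retain the upper third. On tails, send follower B and retain the lower third.

A point $x^*$ in the final interval satisfies $x^*\ge h$ in every heads round and $x^*\le h'$ in every tails round. The whole sequence can be drawn before play, and the learner cannot predict the current coin.

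**(a)** Let $u_1\equiv0$ and $u_2(x)=u_3(x)=x-1$. Give both followers unit slopes, with $\lambda=(1-h,1,0)$ for A and $\lambda=(h',0,1)$ for B.

Follower A attacks target 1 if $w_2-w_1\ge h$, and target 2 otherwise. Follower B attacks target 1 if $w_3-w_1\ge1-h'$, and target 3 otherwise. The two conditions cannot both hold, since $h+1-h'>1$.

A follower whose condition fails attacks a target with coverage at most $0.755$. The learner's expected payoff is therefore at most $-0.1225$ per round. The strategy $(0,x^*,1-x^*)$ always earns zero.

**(b)** Let $u_1\equiv0$, $u_2(x)=(x-1)/2$ and $u_3(x)=x-1$. Put $\zeta=(h-h')/3$. The followers' utilities are
$$\text{A: }\big(\zeta(1-w_1),\ h-w_2,\ -w_3\big),\qquad\text{B: }\big(-w_1,\ h'+2\zeta-w_2,\ \zeta(1-w_3)\big).$$

If $w_2<h-\zeta$, then A attacks target 2. Follower B attacks target 2, or attacks target 3 with $w_2>h'$. Each outcome pays at most $-0.245$.

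If $w_2\ge h-\zeta=h'+2\zeta$, then B attacks target 3, which pays at most $-0.49$, and A pays at most zero. In both cases, the learner's expected payoff is at most $-0.245$ per round.

The strategy $((1-x^*)/2,\ x^*,\ (1-x^*)/2)$ lies in $\mathcal W_{1/6}$. It sends A to target 1 and B to target 2, so it earns at least $-0.1275$ per round in expectation.

In both (a) and (b), the expected regret exceeds $T/10$. Averaging over the coins gives a deterministic sequence with the same bound. ∎
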